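# Sharp Deviation Bounds for Progressively Validated Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

An online ranker can be evaluated by scoring each example once, before its label is revealed, and computing the misranking U-statistic, or the AUC, of the recorded scores. We ask how far this statistic can be trusted when the scores take $N$ values. We prove an empirical Bernstein inequality that holds for every learner, is computed by one sort, and has an asymptotically optimal leading constant. It depends on the square roots of the misranking counts. The usual variance estimate, built on their squares, can be too optimistic by a factor of exact order $\sqrt{\ln n}$. We then determine, to first order and for all relative sizes of $n$ and $N$, the best AUC that a learner can display on $n$ labels of pure noise. It equals the best true AUC of a score that carries $(\ln N)/n$ nats of information about the label. For $1\ll\ln N\ll n$, this is a Mann–Whitney $z$-score of $\sqrt{2\ln N}$.

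## 1 Introduction

In bipartite ranking, one looks for a scoring function that places positive examples above negative ones. For two score–label pairs $z=(s,y)$ and $z'=(s',y')$ with labels in $\{-1,+1\}$, the misranking loss is

$$q(z,z'):=\mathbb 1_{\{(y-y')(s-s')<0\}}+\tfrac12\mathbb 1_{\{y\ne y',\,s=s'\}}.$$

Given $n$ such pairs $Z_t=(S_t,Y_t)$, with $n_+$ positives and $n_-$ negatives, the empirical risk is

$$\hat R_n:=\frac1{n(n-1)}\sum_{i\neq t}q(Z_i,Z_t)=\frac{2n_+n_-}{n(n-1)}\,(1-\widehat{\mathrm{AUC}}).\tag{1}$$

When one fixed function produces all the scores, Peel, Anthoine and Ralaivola [11] bound the deviation of this U-statistic by empirical variances, which they compute by sorting. To evaluate an online learner, they keep a sorted list for each of its hypotheses.

Suppose instead that we keep a single list, in which each example is scored by the hypothesis in force when it arrives. This is progressive validation [3], and a windowed version is used for data streams [4]. No example is scored by a hypothesis trained on it. For losses of order one, Bernstein bounds then carry over by martingale arguments [6]. What becomes of the inequalities of [11], and exactly how optimistic can (1) be?

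The closest earlier results are the following. Byrne [5] observed that a sequential forecaster with unlimited precision can always reach an AUC of one. The underlying reason is that thresholds obey no uniform martingale law of large numbers [12]. On $N$ ordered values the uniform error has order $\sqrt{(\ln N)/n}$ [1, 2], and Mineiro and Howard [10] give confidence bands for the distribution function of adapted data. These tools bound the deviation of (1), but they do not identify its extreme value or say whether a variance controls it. Existing bounds for online pairwise learning [9, 15] concern another statistic, in which past examples are rescored, and they depend on the capacity of the hypothesis class.

For scores with $N$ values we obtain (i) an empirical Bernstein inequality valid for every learner, (ii) constructions showing that its constant is optimal and that the variance form of [11] fails, and (iii) the exact first-order value of the largest deviation on pure noise. The third result is the main one. To our knowledge, none of the three was known.

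Section 2 fixes the setting. Section 3 states and proves the results, and Section 4 applies them to risk bounds and to significance tests.

## 2 Background

### 2.1 Notation

The examples $(X_t,Y_t)$, $t\le n$, are i.i.d., and $n\ge2$. We write $p:=\mathbb P(Y=+1)\in(0,1)$, $\bar p:=1-p$ and $\xi_t:=\mathbb 1_{\{Y_t=+1\}}-p$.

A *learner with $N$ levels* computes $f_t:\mathcal X\to[N]:=\{1,\dots,N\}$ from the first $t-1$ examples and an independent random seed. The recorded score is $S_t:=f_t(X_t)$. Throughout,

$$L:=\ln N,\qquad \rho:=L/n.$$

For a law $P$ on score–label pairs, let $h_P(z):=\int q(z,z')\,dP(z')$ and $R(P):=\int h_P\,dP\le 1/2$.

### 2.2 Progressive Risk and Tail Inequalities

**Definition 1.** Let $P_t$ be the conditional law of $Z_t$ given the seed and the first $t-1$ examples. Let $\bar P:=\frac1n\sum_tP_t$, and let $\hat P$ be the empirical law of $Z_1,\dots,Z_n$. The *progressive risk* is $\bar R_n:=R(\bar P)$.

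*Remark 1.* $\bar R_n$ is the true risk of the randomized ranker that scores each new instance with a hypothesis drawn uniformly from $f_1,\dots,f_n$. If $Y$ is independent of $X$, which we call *pure noise*, then $\bar R_n=p\bar p$ for every learner. Note also that $0\le\hat R_n-R(\hat P)=\hat R_n/n\le1/n$.

*Example 1* (Byrne [5]). Take $N=2^n-1$. Output the midpoint of the current interval of levels. Keep the part below it after a positive label, and the part above it after a negative one. Then $\hat R_n=0$ whatever the labels.

We use the Hoeffding–Azuma inequality in the following form. Suppose that each $\xi_t$ is independent of the past and that the $c_t$ are predictable. Then, for all real $\nu$,

$$\mathbb E\exp\Big(\nu\sum_tc_t\xi_t-\frac{\nu^2}8\sum_tc_t^2\Big)\le1.\tag{2}$$

If moreover $\sum_tc_t^2\le k$ surely, then

$$\mathbb P\Big(\Big|\sum_tc_t\xi_t\Big|>y\Big)\le2e^{-2y^2/k}.\tag{3}$$

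## 3 Main Results

We begin with a standard type of bound for a single count. For $b\in(1,2]$, let $c_b:=\sqrt2\,(b^{1/2}+b^{-1/2})$. Thus $c_2=3$, and $c_b$ decreases to $2\sqrt2$ as $b\to1$.

**Lemma 1.** *Fix a set $E$ and $x\ge1$, and put $\varepsilon=x/n$. With probability at least $1-2\log_b(2n)e^{-x}$,*

$$|\bar P(E)-\hat P(E)|\le\frac{c_b}2\sqrt{\varepsilon\hat P(E)}+2\varepsilon.\tag{4}$$

*Proof.* Let $A=n\hat P(E)$ and $B=n\bar P(E)$. For $\nu>-1$, successive conditioning gives $\mathbb E(1+\nu)^Ae^{-\nu B}\le1$. Given $y>0$, apply Markov's inequality with $\nu=1/y$ and with $\nu=-1/(1+y)$. Since $y\ln(1+1/y)\ge1-\frac1{2y}$ and $(1+y)\ln(1+1/y)\le1+\frac1{2y}$, we get

$$|A-B|\le\frac A{2y}+xy+x$$

with probability at least $1-2e^{-x}$.

Take a union bound over $y=b^j$, $0\le j\le\lceil\frac12\log_bn\rceil$. There are at most $\log_b(2n)$ such values. Let $y^*=\sqrt{A/(2x)}\le\sqrt n$. If $y^*\ge1$, use a grid value within a factor $\sqrt b$ of $y^*$. Otherwise use $y=1$ and $A/2\le\sqrt{Ax/2}$. $\square$

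### 3.1 An Empirical Bernstein Inequality

**Definition 2.** The *misranking count* of example $i$ is $\kappa_i:=\sum_tq(Z_i,Z_t)$. We set

$$\hat\sigma_n^2:=\frac1{n^3}\sum_i\kappa_i^2,\qquad\hat\Lambda_n:=\frac1{n^{3/2}}\sum_i\sqrt{\kappa_i}.$$

The first quantity is the plug-in form of the estimate $\hat\sigma_q^2$ of [11]. The sorting procedure of [11, Proposition 1] gives all the $\kappa_i$, and hence both quantities, in time $O(n\ln n)$.

**Theorem 1** (Empirical Bernstein inequality). *Let $\delta\in(0,1)$, $b\in(1,2]$ and $\varepsilon=\frac1n\ln\frac{4N\log_b(2n)}\delta$. For every distribution and every learner with $N$ levels, with probability at least $1-\delta$,*

$$|\bar R_n-\hat R_n|\le c_b\,\hat\Lambda_n\sqrt\varepsilon+10\,\varepsilon.\tag{5}$$

*Proof.* We may assume $\varepsilon\le1/10$. With probability at least $1-\delta$, (4) holds for all the $2N$ half-lines $\{y=+1,\,s\le j\}$ and $\{y=-1,\,s\ge j\}$. For each $z$, $h_P(z)$ is the average of the $P$-masses of two half-lines, possibly empty. Concavity of the square root therefore gives

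$$|h_{\bar P}-h_{\hat P}|\le\frac{c_b}2\sqrt{\varepsilon h_{\hat P}}+2\varepsilon.$$

By symmetry of $q$, we have $R(\bar P)-R(\hat P)=\int(h_{\bar P}-h_{\hat P})\,d(\hat P+\bar P)$. Since $\int\sqrt{h_{\hat P}}\,d\hat P=\hat\Lambda_n$,

$$|R(\bar P)-R(\hat P)|\le\frac{c_b}2\sqrt\varepsilon\Big(\hat\Lambda_n+\int\sqrt{h_{\hat P}}\,d\bar P\Big)+4\varepsilon.\tag{6}$$

For each label, $h_{\hat P}$ is monotone in the score. So $E_r=\{h_{\hat P}>r^2\}$ is a disjoint union of at most two half-lines, and

$$\bar P(E_r)\le\hat P(E_r)+\tfrac32\sqrt{2\varepsilon\hat P(E_r)}+4\varepsilon.$$

Integrating over $r\in[0,1]$ and using Jensen's inequality,

$$\int\sqrt{h_{\hat P}}\,d\bar P\le\hat\Lambda_n+\tfrac32\sqrt{2\varepsilon\hat\Lambda_n}+4\varepsilon.$$

Jensen's inequality also gives $\hat\Lambda_n^2\le R(\hat P)\le1/2$. The right side of (6) is thus at most

$$c_b\hat\Lambda_n\sqrt\varepsilon+\big(\tfrac94\,2^{1/4}+6\sqrt\varepsilon+4\big)\varepsilon\le c_b\hat\Lambda_n\sqrt\varepsilon+9\varepsilon.$$

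Replacing $R(\hat P)$ by $\hat R_n$ costs at most $1/n\le\varepsilon$. $\square$

*Remark 2.* The first step builds a confidence band by a union bound over values, as in [10]. The rest of the proof turns that band into a functional of the misranking counts.

The two inequalities of [11] have scales $\hat\sigma_n$ and, without ties, roughly $\hat R_n^{1/2}$. The new scale lies between them.

**Proposition 1.** $\ \hat\sigma_n\le\hat\Lambda_n\le\min\big\{\hat R_n^{1/2},\ \hat\sigma_n\sqrt{8+2\ln n}\big\}$.

*Proof.* The vector $\kappa$ is the sum over $t$ of the vectors $(q(Z_i,Z_t))_i$, whose Euclidean norms are at most $\sqrt{\kappa_t}$. This gives the left inequality. The bound by $\hat R_n^{1/2}$ was obtained above.

For the last bound, join each positive to every negative whose score is at least as large. The degrees satisfy $\kappa_i\le d_i\le2\kappa_i$. Neighborhoods are nested, so the degree sequences of the two sides are conjugate partitions. If $e_1\ge e_2\ge\cdots$ are the degrees on one side, the square roots of the degrees on the other side sum to

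$$\sum_je_j\big(\sqrt j-\sqrt{j-1}\big)\le\|e\|_2\sqrt{1+\tfrac14\ln n}.$$

Adding the two sides gives $\sum_i\sqrt{\kappa_i}\le\sqrt2\,\|d\|_2\sqrt{1+\frac14\ln n}\le\|\kappa\|_2\sqrt{8+2\ln n}$. $\square$

### 3.2 Optimality of the Inequality

**Theorem 2.** *Let $n\to\infty$.*

*(a) For each $c<2\sqrt2$, there are a distribution and learners with $N=\lfloor n^{1/4}\rfloor$ levels such that, for every constant $C$,*

$$\mathbb P\big(\bar R_n-\hat R_n>c\,\hat\Lambda_n\sqrt\rho+C\rho\big)\to1.$$

*(b) There are $c>0$ and a distribution such that, whenever $(\ln n)^2\le N\le2^{n^{1/4}}$, some learners with $N$ levels satisfy*

$$\mathbb P\big(\bar R_n-\hat R_n>c\,\hat\sigma_n\sqrt{\rho\ln n}+c\,n^{1/8}\rho\big)\to1.$$

For fixed $b$ and $\delta$, we have $\varepsilon\sim\rho$ in (a) and $\varepsilon\asymp\rho$ in (b). So the limiting constant $2\sqrt2$ in (5) is optimal. Moreover, no bound of the form $C\hat\sigma_n\sqrt\varepsilon+C\varepsilon$ holds, and the factor $\sqrt{\ln n}$ in Proposition 1 is exactly what must be added.

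*Proof.* In both parts $X=Y$, so the learner can give the two classes different scores. The difference $\hat R_n-R(\hat P)\le1/n$ will be negligible.

(a) Run trials $i=1,\dots,\lfloor N/2\rfloor-1$ of $N$ rounds each. In trial $i$, positives get the score $N-2i$ and negatives get $1$. Stop at the first trial whose number $A$ of positives is at most $Np-\bar p\sqrt{2NpL}$. From then on, give $N$ to positives and $N-2i+1$ to negatives.

Binomial tails are asymptotic to normal tails at $o(N^{1/6})$ standard deviations [7, Ch. VII]. Each trial therefore succeeds with probability $N^{-\bar p+o(1)}$, and some trial succeeds with probability tending to one. There then remain $n'=n-O(\sqrt n)$ rounds, which contain $B=\bar pn'+O_{\mathbb P}(\sqrt n)$ negatives.

Under both $\hat P$ and $\bar P$, loss arises only between a positive of the last trial and a later negative. Hence

$$\frac{n^2}2\big(\bar R_n-R(\hat P)\big)=Np\cdot\bar pn'-AB\ge(1-o_{\mathbb P}(1))\,\bar p^2n\sqrt{2NpL},$$

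$$n^{3/2}\hat\Lambda_n=B\sqrt A+A\sqrt B\le(1+o_{\mathbb P}(1))\,\bar pn\sqrt{Np}.$$

Since $\rho=o(\sqrt{NL}/n)$, it suffices to choose $p$ with $2\sqrt2\,\bar p>c$.

(b) Take $p=1/2$, $m=\lfloor n^{1/4}\rfloor$, $J=\lfloor\frac1{16}\log_2n\rfloor$ and $\ell=\lfloor\log_2(N/J)\rfloor-2\asymp L$. Inside $\{2,\dots,N-1\}$, choose $J$ disjoint intervals of $2^{\ell+1}-1$ levels. We call them zones and number them upwards.

In the first phase, negatives get the score $1$. For each zone $j$, run $\ell$ batches of $4^jm$ rounds, starting with the whole zone as the current interval. In batch $i$, positives get the midpoint of the current interval. Let $D_{j,i}$ be $4^jm/2$ minus the number of positives in the batch. Keep the part above the midpoint if $D_{j,i}>0$, and the part below it otherwise. At the end a single level $\theta_j$ remains. The phase has length $T\le\frac43\ell4^Jm$, so $T^2\le2nm$.

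In the second phase, positives get $N$. For each $j$, negatives get $\theta_j$ during a block of $d_j=\lfloor2^{-j-1}n\rfloor$ rounds. In the remaining rounds they get $1$.

Let $A_j$ be the number of positives scored below $\theta_j$, and let $B_j$ be the number of negatives in block $j$. Then

$$\frac{n^2}2\big(\bar R_n-R(\hat P)\big)=\sum_{j,i}\frac12\Big(d_j\max(D_{j,i},0)+D_{j,i}\sum_{j'>j}d_{j'}\Big)+\sum_jA_j\Big(\frac{d_j}2-B_j\Big).$$

The first sum has $J\ell$ independent terms, each with mean $\asymp n\sqrt m$ and variance $O(n^2m)$. The second sum has second moment at most $T^2n\le2n^2m$. By Chebyshev's inequality, $\bar R_n-\hat R_n\ge c'J\ell\sqrt m/n$ with probability tending to one, for an absolute constant $c'>0$.

A positive in zone $j$ has count at most $2^{-j}n$, and a negative has count at most $T$. Hence $n^3\hat\sigma_n^2\le J\ell mn^2+2mn^2$. Both $\hat\sigma_n\sqrt{\rho\ln n}$ and $n^{1/8}\rho$ are therefore $O(J\ell\sqrt m/n)$. $\square$

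### 3.3 The Exact Deviation on Pure Noise

From now on $p$ is fixed, and $H=-p\ln p-\bar p\ln\bar p$.

**Definition 3.** Let $w(\rho):=p\bar p-\inf R(P)$. The infimum is over the laws $P$ of pairs $(S,Y)$ with $S$ real, $\mathbb P(Y=+1)=p$ and mutual information $I(S;Y)\le\rho$.

Thus $\frac12+\frac{w(\rho)}{2p\bar p}$ is the best AUC of a score that really carries $\rho$ nats about the label.

**Theorem 3** (Exact deviation on pure noise). *Suppose that $Y$ is independent of $X$. Let $n\to\infty$ and $N\to\infty$ at any relative speed, and let $\rho=(\ln N)/n$.*

*(a) Uniformly over all learners with $N$ levels,*

$$\mathbb E\Big(\frac{|p\bar p-\hat R_n|}{w(\rho)}-1\Big)_+\to0.$$

*(b) There are deterministic learners with $N$ levels, which ignore the features, for which*

$$\frac{p\bar p-\hat R_n}{w(\rho)}\to1\quad\text{in }L^1.$$

The proof needs a formula for $w$ and an inequality for trees.

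Let $K(z)=\ln\mathbb Ee^{z\xi}$. The *$z$-tilted law* of $\xi$ has density $e^{z\xi-K(z)}$ and mean $K'(z)$. Define

$$a(\lambda)=\ln\frac{\bar p\sinh(p\lambda)}{p\sinh(\bar p\lambda)},\qquad\psi(\lambda)=K(a(\lambda)+\lambda),\qquad\alpha(\lambda)=\frac{1+a'(\lambda)}2,$$

with $a(0)=0$. For $p=1/2$ these are $a=0$, $\psi(\lambda)=\ln\cosh(\lambda/2)$ and $\alpha=1/2$.

The function $a$ is smooth and even, and it solves $K(a+\lambda)=K(a-\lambda)$. Since $y\coth y$ is 1-Lipschitz, $|a'|\le|p-\bar p|$. Hence, for $\lambda\ge0$, we have $|a|\le\lambda$ and $\alpha\in[p_0,1-p_0]$, where $p_0=\min(p,\bar p)$. Differentiating $\psi=K(a\pm\lambda)$ gives

$$K'(a+\lambda)=\frac{\psi'}{2\alpha},\qquad K'(a-\lambda)=-\frac{\psi'}{2(1-\alpha)}.\tag{7}$$

We also have $\psi(\lambda)=\min_c\max\{K(c+\lambda),K(c-\lambda)\}$. So $\psi$ is convex, increasing on $[0,\infty)$, and at most $\lambda^2/8$. Finally $\psi''(0)=p\bar p$, so $\psi'(\lambda)\asymp\lambda$ on bounded subsets of $[0,\infty)$.

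**Lemma 2.** *Let $\Psi(\beta)=\int_0^1\psi(\beta y)\,dy$ and $\rho_\beta=\beta\Psi'(\beta)-\Psi(\beta)$. As $\beta$ runs over $(0,\infty)$, $\rho_\beta$ increases continuously from $0$ to $H$, and $w(\rho_\beta)=\Psi'(\beta)$. For all $\rho>0$,*

$$w(\rho)=\inf_{\beta>0}\frac{\rho+\Psi(\beta)}\beta.\tag{8}$$

*In particular, $w$ is concave, $w(\rho)=p\bar p$ for $\rho\ge H$, and $w(\rho)\sim\sqrt{2p\bar p\rho/3}$ as $\rho\to0$.*

*Proof.* The loss can be written as

$$q(z,z')=\tfrac12\mathbb 1_{\{y\ne y'\}}-\tfrac12(\xi-\xi')\operatorname{sgn}(s-s').\tag{9}$$

Hence $p\bar p-R(P)=\mathbb E\,\xi(2U-1)$, where $U$ is the uniformly distributed quantile rank of $S$, with ties broken by independent randomization.

Differentiation in $\beta$ shows that $\int_{a(\beta)-\beta}^{a(\beta)+\beta}K=2\int_0^\beta\psi$. With $\phi(u)=a(\beta)+\beta(2u-1)$, this reads

$$\Psi(\beta)=\int_0^1K(\phi(u))\,du.\tag{10}$$

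Given $U$, the relative entropy of the law of $\xi$ with respect to the $\phi(U)$-tilted law is nonnegative. Averaging over $U$ gives

$$\beta\,\mathbb E\,\xi(2U-1)-\Psi(\beta)\le I(U;Y)\le I(S;Y).$$

This proves "$\le$" in (8).

Now let $S=U$, and give $\xi$ the $\phi(U)$-tilted law. Then $\mathbb E\xi=\int_0^1K'(\phi(u))\,du=0$, so $Y$ has the right marginal. Differentiating (10) gives $\mathbb E\,\xi(2U-1)=\Psi'(\beta)$, and then $I(U;Y)=\rho_\beta$. So both sides of (8) equal $\Psi'(\beta)$ at $\rho=\rho_\beta$.

The map $\beta\mapsto\rho_\beta$ is monotone because $\Psi$ is convex. As $\beta\to\infty$, we have $a(\beta)/\beta\to p-\bar p$, so $\mathbb P(Y=+1\mid U)\to\mathbb 1_{\{U>\bar p\}}$. Therefore $\rho_\beta\to H$ and $\Psi'(\beta)\to p\bar p$. For $\rho\ge H$, the right side of (8) is then at most $p\bar p$, and $S=Y$ attains this value. As $\beta\to0$, $\rho_\beta\sim p\bar p\beta^2/6$ and $\Psi'(\beta)\sim p\bar p\beta/3$. $\square$

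Next, let

$$\Gamma(m,x)=\inf_{\lambda>0}\frac{m\psi(\lambda)+x}\lambda.$$

This function is concave, nondecreasing in each variable, homogeneous of degree one, and at most $\sqrt{mx/2}$.

**Lemma 3** (Tree inequality). *Consider a probability measure on the leaves of a finite rooted tree, all at depth $J$. Let $\mu_u$ be the mass of the leaves of the subtree at node $u$. Then, summing over all edges from a parent $u$ to a child $v$,*

$$\sum_{(u,v)}\mu_v\,\Gamma(\mu_u-\mu_v,\rho/J)\le w(\rho)+2J^{-1/4}\sqrt\rho.$$

*Proof.* Put $r=\rho/J$ and $\zeta=J^{-1/2}$. Call $\mu_u-\mu_v$ the *drop* of the edge. Call the edge *good* if $\mu_u>2\zeta$ and its drop is at most $\zeta$.

The sum over the other edges is the expectation, over a random leaf, of the sum of $\Gamma(\text{drop},r)$ over those that lie on its path. The drops along a path total at most $1$. At most $1/\zeta$ of them exceed $\zeta$, and by Cauchy–Schwarz these contribute at most $\sqrt{r/(2\zeta)}$. The edges with $\mu_u\le2\zeta$ number at most $J$ and have total drop at most $2\zeta$, so they contribute at most $\sqrt{\zeta\rho}$. The two amounts sum to less than $2J^{-1/4}\sqrt\rho$.

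For the good edges, define

$$\Phi(\mu,x)=\inf_{\beta>0}\frac1\beta\Big(x+\int_0^\mu\psi(\beta y)\,dy\Big)=\mu\inf_{\beta>0}\frac{x+\mu\Psi(\beta)}\beta.$$

The second form shows that $\Phi(\mu,x)/\mu$ is nondecreasing in both variables. So $\Phi$ is superadditive in $\mu$.

We claim that the good edges in the subtree of a node $u$ of height $j$ contribute at most $\Phi(\mu_u,jr)$. This is clear for $j=0$. If no edge from $u$ to a child is good, the claim follows from induction and superadditivity.

Suppose that $(u,v)$ is good. The siblings of $v$ have total mass at most $\zeta$, so their subtrees contain no good edge. The edges leading to them have drop at least $\mu_v>\zeta$, so these are not good either. For any $\beta>0$, take $\lambda=\beta\mu_v$ in the definition of $\Gamma$. This gives

$$\mu_v\Gamma(\mu_u-\mu_v,r)\le\frac1\beta\Big(r+\int_{\mu_v}^{\mu_u}\psi(\beta y)\,dy\Big).$$

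Add the inductive bound $\Phi(\mu_v,(j-1)r)$, estimated with the same $\beta$, and take the infimum over $\beta$. This proves the claim. At the root, $\Phi(1,\rho)=w(\rho)$ by (8). $\square$

*Proof of Theorem 3.* By (9),

$$n(n-1)\hat R_n=n_+n_--W,\qquad\text{where }W:=\sum_{i,t}\xi_i\operatorname{sgn}(S_i-S_t).$$

If $\rho>H$, part (a) follows from $|W|\le n_+n_-$. In that case (b) reduces to $\rho\le H$ by using only $\lfloor e^{nH}\rfloor$ levels. So assume $\rho\le H$, which gives $w(\rho)\asymp\sqrt\rho\gg n^{-1/2}$. Since $n_+n_-/(n(n-1))=p\bar p+O(n^{-1/2})$ in $L^1$, it suffices to prove both parts with $W/n^2$ in place of $p\bar p-\hat R_n$.

**Part (a).** Condition on the seed and on all the features. Then $S_t$ is a function of $\xi_1,\dots,\xi_{t-1}$.

*Step 1: decomposition.* Fix an integer $J\ge1$ and $\eta\in(0,1)$. Identify $[N]$, in order, with leaves of the complete tree of depth $J$ and arity $B=\lceil N^{1/J}\rceil$. This tree has at most $2^{J+1}N$ nodes. View each node $u$ as an interval of leaves, and let $M_u=\#\{t:S_t\in u\}$.

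For a node $v$ with parent $u$, set $\sigma_v(s)=+1$ if $s\in u$ lies above $v$, $\sigma_v(s)=-1$ if $s\in u$ lies below $v$, and $\sigma_v(s)=0$ otherwise. Then $\operatorname{sgn}(s-s')=\sum_{v\ni s'}\sigma_v(s)$, where sums over $v$ exclude the root. Therefore

$$W=\sum_vM_vG_v,\qquad\text{where }G_v=\sum_t\xi_t\sigma_v(S_t).$$

We also use $T_u=\sum_t\xi_t\mathbb 1_{\{S_t\in u\}}$ and $V_v=\sum_t\xi_t|\sigma_v(S_t)|=T_u-T_v$.

Let $k=\lceil\eta n\rceil$, and let $\tau_u$ be the time of the $k$-th visit to $u$, or $\infty$ if there is none. Split each of $G_v$, $V_v$ and $T_u$ into an early part, over $t\le\tau_u$, and a late part, over $t>\tau_u$. A prime denotes the late part.

*Step 2: early parts.* Each early part has at most $k$ nonzero predictable coefficients. By (3), it exceeds $\sqrt{kL}$ in absolute value with probability at most $2N^{-2}$. There are $O_J(N)$ early parts, so with probability tending to one none of them does.

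*Step 3: late parts.* At most $(J+1)/\eta$ nodes receive $k$ visits, so $\sum_u\mathbb P(\tau_u\le n)\le(J+1)/\eta$. Suppose that a bad event at $u$ can occur only if $\tau_u\le n$, and has conditional probability $o(1)$ given the history up to $\tau_u$, uniformly in $u$ and in that history. Then the probability of a bad event at any node is also $o(1)$. We use this twice.

First, by (3), $|T'_u|>\sqrt{kL}$ has conditional probability at most $2N^{-2\eta}$. With Step 2, we may thus assume $|T_u|\le2\sqrt{kL}$ for all $u$. Consequently $|V'_v|\le5\sqrt{kL}$ for all $v$.

Second, let $m_v=\sum_{t>\tau_u}|\sigma_v(S_t)|\le M_u-M_v$. Because $K(a\pm\lambda)=\psi(\lambda)$, the variable

$$\exp\big(\lambda G'_v+a(\lambda)V'_v-\psi(\lambda)m_v\big)$$

has conditional mean one. Using $|a|\le\lambda$ and optimizing over $\lambda$, we find that for fixed $m$ and $x$ the event

$$\{m_v\le m,\ \ G'_v>|V'_v|+\Gamma(m,x)\}$$

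has conditional probability at most $e^{-x}$. Take $x=(1+\eta)L/J$. Form the union over the $B$ children of $u$ and over $m\in\{k,2k,\dots,\lceil1/\eta\rceil k\}$. Its conditional probability is at most $2\lceil1/\eta\rceil N^{-\eta/J}\to0$.

*Step 4: summation.* Concavity gives $\Gamma(m+k,x)\le\Gamma(m,x)+\Gamma(k,x)$, and $\Gamma(k,x)\le\sqrt{kL}$. So, with probability tending to one uniformly over learners,

$$G_v\le\Gamma(M_u-M_v,x)+7\sqrt{kL}\quad\text{for all }v.$$

We have $\sum_vM_v=Jn$, and $k\le2\eta n$ for large $n$. Lemma 3 with $\mu_u=M_u/n$ now yields

$$\frac W{n^2}\le(1+\eta)w(\rho)+2J^{-1/4}\sqrt{2\rho}+7J\sqrt{2\eta\rho}.$$

Taking $J$ large and then $\eta$ small makes the right side at most $(1+\gamma)w(\rho)$, for any given $\gamma>0$. Reversing the order of the levels gives the same bound for $-W$.

Finally, $|W|\le n\max_{j\in[N]}|\sum_i\xi_i\operatorname{sgn}(S_i-j)|$, so (3) gives $\mathbb EW^2=O(n^3L)$. Thus $W/(n^2w(\rho))$ is bounded in $L^2$, and (a) follows.

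**Part (b).** Fix $\gamma\in(0,1/2)$ and choose $\beta$ with $\rho_\beta=(1-\gamma)\rho$. Then $\beta$ is bounded and $n\beta^2\asymp L$. Constants below may depend on $p$ and $\gamma$. Put $\lambda_t=\beta(n-t)/n$, and write $a_t,\alpha_t,\psi_t,\psi'_t$ for the values of $a,\alpha,\psi,\psi'$ at $\lambda_t$.

The learner maintains a density on $[0,1]$, starting from $\pi_0\equiv1$. In round $t$ it computes the $\alpha_t$-quantile $Q_t$ of $\pi_{t-1}$ and outputs $S_t=\lceil NQ_t\rceil$. It then sets

$$\pi_t(\theta)=\pi_{t-1}(\theta)\exp\big\{(a_t+\lambda_t\operatorname{sgn}(Q_t-\theta))\,\xi_t-\psi_t\big\}.$$

*Step 1: a planted threshold.* Draw $\Theta$ uniformly from $[0,1]$, and let $\omega_t=\operatorname{sgn}(Q_t-\Theta)$. Given $\Theta$ and $\xi_{<t}$, draw $\xi_t$ from the $(a_t+\lambda_t\omega_t)$-tilted law.

Suppose that $\pi_{t-1}$ is the density of $\Theta$ given $\xi_{<t}$. Then $\mathbb P(\omega_t=1\mid\xi_{<t})=\alpha_t$, and (7) gives $\mathbb E[\xi_t\mid\xi_{<t}]=0$. As $\xi_t$ takes only two values, its conditional law is its original law. By Bayes' rule, $\pi_t$ is then the density of $\Theta$ given $\xi_{\le t}$.

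By induction, the labels generated in this way are i.i.d. with the correct law, so we may compute $\mathbb EW$ in this model. Moreover, $\omega_t$ is independent of $\xi_{<t}$, and $\mathbb E\,\xi_t\omega_t=\psi'_t$ by (7). The function $\lambda\psi'-\psi$ is nonnegative and nondecreasing, so comparison with an integral gives

$$\mathbb E\ln\pi_t(\Theta)=\sum_{i\le t}(\lambda_i\psi'_i-\psi_i)\le n\rho_\beta=(1-\gamma)L.\tag{11}$$

*Step 2: later quantiles fall on the same side as $\Theta$.* Fix $i<t$, and let $F_j=\mathbb P(\Theta<Q_i\mid\xi_{\le j})$ for $j\ge i-1$.

For $j\ge i$, condition on $\xi_{<j}$, and compare the law of $\xi_j$ given $\Theta<Q_i$ with its law given $\Theta>Q_i$. On one of these two events $\omega_j$ is constant, so by (7) the corresponding mean has absolute value at least $\psi'_j/2$. A mixture of the two means is zero. The two laws are therefore at total variation distance $d\ge\psi'_j/2$, and their Hellinger affinity is at most $\sqrt{1-d^2}\le e^{-(\psi'_j)^2/8}$.

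By Bayes' rule, $\mathbb E\big[\sqrt{F_j(1-F_j)}\mid\xi_{<j}\big]$ equals this affinity times $\sqrt{F_{j-1}(1-F_{j-1})}$. Hence, for some $c>0$,

$$g_{i,t}:=\mathbb E\,F_{t-1}(1-F_{t-1})\le\exp\Big(-\frac18\sum_{j=i}^{t-1}(\psi'_j)^2\Big)\le\exp\Big(-cL\frac{(t-i)^3}{n^3}\Big).$$

In particular, $\sum_{i<t}g_{i,t}=o(n^2)$.

Given $\xi_{<t}$, the event $\omega_i\ne\operatorname{sgn}(Q_i-Q_t)$ has probability $1-F_{t-1}$, $F_{t-1}$ or $1$, according as $F_{t-1}$ is above, below or equal to $\alpha_t$. In each case this is at most $F_{t-1}(1-F_{t-1})/p_0^2$. Thus

$$\mathbb P\big(\omega_i\ne\operatorname{sgn}(Q_i-Q_t)\big)\le g_{i,t}/p_0^2.\tag{12}$$

Since $\omega_t$ is independent of $(Q_i,Q_t)$, it follows that $|\mathrm{Cov}(\omega_i,\omega_t)|=O(g_{i,t})$.

*Step 3: rounding creates few ties.* Given $(\Theta,\xi_{<i})$, the $i$-th increment of $\ln\pi_t(\Theta)$ has variance $O(\beta^2)$. Its conditional mean is a deterministic affine function of $\omega_i$ with slope $O(\beta^2)$. Separate the martingale part from the sum of these means, and use the covariance bound. Uniformly in $t$,

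$$\mathrm{Var}\ln\pi_t(\Theta)=O(n\beta^2)+o(n^2\beta^4)=o(L^2).$$

By (11) and Chebyshev's inequality, $\max_t\mathbb P(\pi_t(\Theta)>N^{1-\gamma/2})\to0$.

Let $C_i=((S_i-1)/N,\,S_i/N]$. Uniformly in $i$,

$$\mathbb P(\Theta\in C_i)=\mathbb E\int_{C_i}\pi_{i-1}\le N^{-\gamma/2}+\mathbb P\big(\pi_{i-1}(\Theta)>N^{1-\gamma/2}\big)=o(1).$$

If $S_i=S_t$, then $|F_{t-1}-\alpha_t|\le\mathbb P(\Theta\in C_i\mid\xi_{<t})$. So either this conditional probability is at least $p_0/2$, or $F_{t-1}(1-F_{t-1})\ge p_0^2/4$. Markov's inequality gives $\mathbb P(S_i=S_t)\le o(1)+O(g_{i,t})$.

Rounding preserves order unless it creates a tie. With (12), the errors $\Delta_{i,t}:=\omega_i-\operatorname{sgn}(S_i-S_t)$ therefore satisfy

$$D:=\sum_{i<t}\mathbb E\Delta_{i,t}^2=o(n^2).$$

*Step 4: the errors correlate little with the labels.* Fix $t$ and $\nu>0$. For $\theta\in[0,1]$ and $j\in[N]$, let $\mathcal E(\theta,j)$ be the exponential in (2) with the predictable coefficients $\operatorname{sgn}(Q_i-\theta)-\operatorname{sgn}(S_i-j)$, $i<t$. Since $\pi_n$ is the density of $\Theta$ given all the labels,

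$$\mathbb E\,\frac{\mathcal E(\Theta,S_t)}{\pi_n(\Theta)}=\mathbb E\int_0^1\mathcal E(\theta,S_t)\,d\theta\le\sum_{j=1}^N\int_0^1\mathbb E\,\mathcal E(\theta,j)\,d\theta\le N.$$

Jensen's inequality and (11) give $\mathbb E\ln\mathcal E(\Theta,S_t)\le2L$. Summing over $t$ and optimizing over $\nu$,

$$\sum_{i<t}\mathbb E\,\xi_i\Delta_{i,t}\le\inf_{\nu>0}\Big(\frac{2nL}\nu+\frac{\nu D}8\Big)=\sqrt{nLD}=o(n^2\sqrt\rho).$$

The terms of $W$ with $i\ge t$ have mean zero. Therefore

$$\mathbb EW=\sum_i(n-i)\psi'_i-\sum_{i<t}\mathbb E\,\xi_i\Delta_{i,t}\ge n^2\Psi'(\beta)-O(n\beta)-o(n^2\sqrt\rho).$$

By Lemma 2, $\Psi'(\beta)=w((1-\gamma)\rho)\ge(1-\gamma)w(\rho)$. Let $\gamma\to0$ slowly enough, and put $W^*=W/(n^2w(\rho))$. Then $\liminf\mathbb EW^*\ge1$. By part (a),

$$\mathbb E|W^*-1|=2\,\mathbb E(W^*-1)_+-\mathbb E(W^*-1)\to0.\qquad\square$$

*Remark 3.* The learner in part (b) runs the posterior matching scheme of feedback communication, due to Horstein [8] and to Shayevitz and Feder [14]. Here it is fed noise in place of a channel output, and its step size decreases linearly. Step 4 adapts the information bound on selection bias of Russo and Zou [13].

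*Remark 4.* Part (a) does not follow from a uniform bound over thresholds. For $p=1/2$, bounding each round by its worst threshold gives

$$\mathbb EW\le\sum_t\sqrt{(t-1)L/2}\sim\tfrac23\,n^2\sqrt{\rho/2}.$$

For small $\rho$ this is too large by a factor $2/\sqrt3$. Nor is the learner limited to sorting $\log_2N$ labels: by running Example 1 in $J$ separate zones, it sorts about $\log_2(N/J)$ labels in each. Lemma 3 shows that such branching brings no first-order gain in AUC.

## 4 Applications and Discussion

### 4.1 Risk Bounds Without a Test Set

Theorem 1 with $b=2$ gives $\bar R_n\le\hat R_n+3\hat\Lambda_n\sqrt\varepsilon+10\varepsilon$ with probability at least $1-\delta$. Every example is used for both training and evaluation, and no capacity term appears. The evaluator chooses $N$ by rounding the scores to a grid fixed in advance, and the bound then concerns the rounded hypotheses.

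If a deterministic ranker is wanted, a pointwise median $g$ of $f_1,\dots,f_n$ has risk at most $4\bar R_n$. To see this, take a positive $x$ and a negative $x'$. With probability at least $1/4$, the randomized ranker scores $x$ at most $g(x)$ and $x'$ at least $g(x')$. Its loss is then at least that of $g$.

The variables used in Lemma 1 are nonnegative supermartingales, so Markov's inequality can be replaced there by Ville's maximal inequality. Then (5) holds at all times $2\le t\le n$ together, with $n\varepsilon/t$ in place of $\varepsilon$. A union bound allows several learners to be raced in the manner of [11, Section 4.2], with one sorted list per learner.

### 4.2 Testing Whether a Ranker Has Learned Anything

The usual Mann–Whitney statistic is $z=W/\sqrt{n_+n_-(n+1)/3}$. For a fixed scorer without ties, it is asymptotically standard normal on pure noise.

For an online learner with $1\ll\ln N\ll n$, Theorem 3 and Lemma 2 show that the critical value is $\sqrt{2\ln N}$. For each $\gamma>0$, the test that rejects when $|z|>(1+\gamma)\sqrt{2\ln N}$ has size tending to zero, uniformly over learners. With $1-\gamma$ in place of $1+\gamma$, some learner makes it reject with probability tending to one.

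In terms of the AUC, the largest value attainable on noise is

$$\frac12+(1+o(1))\sqrt{\frac{\ln N}{6\,n\,p\bar p}}.$$

For 32-bit scores, the leading term of the critical value is about $6.7$. Our results do not quantify the lower-order correction, so a guarantee at a given sample size should use Theorem 1.

## 5 Conclusion

Progressive validation of a ranker has a price that depends on the precision of its scores. An empirical Bernstein inequality survives, with the square roots of the misranking counts in place of their squares. On pure noise, $N$ levels are worth exactly $(\ln N)/n$ nats of apparent information per example, to first order.

Two questions remain open. We do not know the second-order term in Theorem 3. We also do not know whether pure noise maximizes the deviation, among all distributions with a given $p$, when $1\ll\ln N\ll n$. Theorems 1 and 3 show this up to a constant factor as soon as $N\ge\ln n$.
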